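# Extra Particles Can Slow FastSLAM 2.0 Down: The Convergence Exponent in Linear-Gaussian SLAM with Accurate Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks whether additional particles make FastSLAM 2.0 converge faster. We study linear-Gaussian SLAM with isotropic noise, known correspondences and one known landmark. The robot repeats a fixed tour, and the filter resamples multinomially at every step. Let $a$ be the sensor's share of the total noise variance. For small $a$ and any number $M$ of particles, almost surely the map error after $k$ laps either stays bounded away from zero or equals $k^{-\lambda_M+o(1)}$. The second case has positive probability, which tends to one as $a\to0$ with $M$ fixed. We determine $\lambda_M$ to first order in $a$, uniformly in $M$. On a loop of $N$ landmarks,

$$\lambda_M=a\left[\frac1{M^2}+4\Big(1-\frac1M\Big)\sin^2\frac{\pi}{2N}+o(1)\right].$$

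Hence, on a loop of at least five landmarks with a sufficiently accurate sensor, one particle after $k$ laps eventually beats any fixed $M\ge2$ particles after $k^2$ laps. On no tour do extra particles more than double the first-order exponent.

## 1 Introduction

FastSLAM represents the posterior of the simultaneous localization and mapping (SLAM) problem by $M$ sampled robot paths, each carrying its own map. Its best known guarantee concerns FastSLAM 2.0 in linear-Gaussian problems, where a single particle is stated to converge in expectation [15, 18]. No rate is given there. Experiments on the first closure of a loop show that more particles bring the filter closer to the Kalman filter [18, Section 10.5], and the choice of $M$ is presented as a trade of computation for convergence speed.

This article asks whether that trade persists when the robot keeps driving. For a linear-Gaussian robot that repeats a tour with a sufficiently accurate sensor, the answer depends on the tour. In a corridor driven back and forth, extra particles improve the exponent of convergence by a factor of up to two. On a loop of $N$ landmarks they *reduce* it, by a factor that reaches order $N^2$. The second particle alone costs a factor of almost four on a long loop.

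It is well known that resampling destroys the diversity of past paths. Bailey, Nieto and Nebot [1] showed by simulation that FastSLAM becomes overconfident for this reason. The same degeneracy affects other filters that carry sufficient statistics [11, 17]. These findings explain why a fixed number of particles eventually fails to represent the posterior. We know of no earlier formula for FastSLAM's convergence exponent as a function of $M$, and of no earlier proof that it can decrease with $M$.

Our analysis follows the one ancestral line that survives forever, called the trunk [10]. We need its mean response to a map error, uniformly in $M$. The closest tools are the forgetting theorem of Karjalainen et al. [12], which assumes weights and transition densities bounded above and below, and the time-uniform estimates of Del Moral, Gerber and Jasra [5]. The latter allow noncompact spaces, but concern time-homogeneous models and ancestral lines of a given depth. Our weights are random and not bounded below, and the trunk has infinite depth. We therefore prove a contraction estimate for the expected number of descendants of a particle.

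The trunk's map is then a stochastic approximation, resembling online EM [4]. Power laws slower than $k^{-1/2}$ are familiar for such recursions; see Zhang [19]. To compare two filters we must also show that the slowest mode is almost surely present. This step is in the spirit of the trap avoidance theorems of [3, 16].

## 2 The Repeated-Tour SLAM Problem

Poses $s_t$ and landmarks $\theta_1,\dots,\theta_N$ lie in $\mathbb R^d$, with $N\ge2$. The motion and measurement models are

$$s_t=s_{t-1}+u_t+\delta_t,\qquad z_t=\theta_{n_t}-s_t+\varepsilon_t,\tag{1}$$

with independent noises $\delta_t\sim\mathcal N(0,PI)$ and $\varepsilon_t\sim\mathcal N(0,RI)$. The initial pose, the correspondences $n_t$ and the *anchor* $\theta_1$ are known. We choose the unit of length so that $P+R=1$, and write

$$R=a,\qquad P=1-a,\qquad c=\sqrt{a(1-a)}.$$

The sequence $n_t$ is the *tour*. It has period $T$, and one period is a *lap*. Landmark $n$ is seen $\tau_n\ge1$ times per lap.

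A map error is a vector $\beta=(\beta_2,\dots,\beta_N)$, with the convention $\beta_1=0$. We use the Euclidean norm $|\beta|^2=\sum_n\tau_n|\beta_n|^2$. For quantities $f_t$ indexed by the steps of a lap, $\operatorname{Av}(f_t)$ denotes the vector with components

$$\operatorname{Av}(f_t)_n=\frac1{\tau_n}\sum_{t:\,n_t=n}f_t,\qquad n=2,\dots,N.$$

For $q\in[0,1]$, define the *tour matrix* $L_q$ by

$$L_q\beta=\operatorname{Av}\big((\beta_{n_t}-\beta_{n_{t-1}})+q(\beta_{n_t}-\beta_{n_{t+1}})\big).\tag{2}$$

The tour connects every landmark to the anchor, so there is $\gamma>0$, depending only on the tour, with

$$\langle\beta,L_q\beta\rangle=\frac{1+q}{2}\sum_{t=1}^T|\beta_{n_t}-\beta_{n_{t-1}}|^2\ge\gamma|\beta|^2.\tag{3}$$

Let $\ell(q)\ge\gamma$ be the smallest real part of an eigenvalue of $L_q$.

## 3 FastSLAM 2.0 in Error Coordinates

Let $\alpha^m$ and $\beta^m$ be the pose and map errors of particle $m$. At the first sighting of an unknown landmark, poses are drawn from the motion model, the landmark is initialized from the measurement with variance $a$, and all weights are equal.

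At any other step, the observed landmark has variance $\Sigma_t=0$ if it is the anchor, and $\Sigma_t=a/j$ if it is another landmark seen $j$ times before. Put

$$\iota^m=\beta^m_{n_t}-\alpha^m+\delta_t-\varepsilon_t,\qquad a_t=\frac{a+\Sigma_t}{1+\Sigma_t},\qquad c_t=\sqrt{(1-a)a_t}.$$

Here $-\iota^m$ is the innovation. The update of [18, Section 5] takes the following form.

1. **Sampling a pose.** With independent standard Gaussians $\xi^m_t$,
$$X_t^m=-a_t\iota^m+c_t\xi^m_t,\qquad \alpha^m\leftarrow\beta^m_{n_t}-\varepsilon_t+X_t^m.\tag{4}$$
The variable $X^m_t$ is the measurement residual at the sampled pose.

2. **Updating the landmark.** Unless $n_t=1$,
$$\beta^m_{n_t}\leftarrow\beta^m_{n_t}+\frac{X^m_t}{j+1}.\tag{5}$$

3. **Resampling.** Draw $M$ particles independently, with probabilities proportional to $\exp\{-|\iota^m|^2/(2+2\Sigma_t)\}$.

Step 2 conditions on the sampled pose, as Equation (50) of [18] prescribes. Equations (54) and (98) there are printed with the predicted pose instead. Our results do not concern that variant.

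A *collapse* is a resampling step whose $M$ draws all select the same particle. Whatever the weights, it has conditional probability at least $M^{1-M}$. Thus almost surely exactly one ancestral line continues forever. This is the *trunk*. We write $X_t^*$ for its residuals and $x_k$ for its map error after $k$ laps. The error of the reported map, the average over all particles after $k$ laps, is $\bar\beta_M(k)$.

## 4 Convergence Speed of FastSLAM 2.0 with $M$ Particles

Our main result identifies the exponent of the map error. Write

$$q_M=(1-1/M)^2.$$

**Theorem.** *Fix the dimension and the tour. There are $a_0>0$ and numbers $\lambda_M(a)\in(0,1/4)$, defined for $0<a\le a_0$ and all $M\ge1$, with the following properties.*

*(i) As $a\to0$,*
$$\sup_{M\ge1}\Big|\frac{\lambda_M(a)}a-\ell(q_M)\Big|\to0.$$

*(ii) For every $a\le a_0$ and every $M$, almost surely either $\liminf_k|\bar\beta_M(k)|>0$ or*
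$$\lim_{k\to\infty}\frac{\log|\bar\beta_M(k)|}{\log k}=-\lambda_M(a).\tag{6}$$

*(iii) The event (6) has positive probability. For $M=1$ it has probability one. For each fixed $M$, its probability tends to one as $a\to0$.*

In particular, the lower bound $|\bar\beta_M(k)|\ge k^{-\lambda_M-o(1)}$ holds almost surely in both cases of (ii).

The proof is in Appendices A and B. Its mechanism can be read off from (2). The proposal distribution pulls a sampled pose toward the preceding pose, and so pulls a landmark's error toward that of the *previous* landmark. Resampling one step later favors poses that agree with the *next* landmark. This second pull is proportional to the variance among the particles. Drawing $M$ poses retains a fraction $1-1/M$ of the proposal variance on average, and resampling them retains that fraction again. This gives $q_M$.

With one particle, errors are thus carried along the tour until the anchor absorbs them. With many particles, the two pulls nearly balance and errors only diffuse. The same contrast makes some nonreversible Markov chains faster than their reversible counterparts [6].

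## 5 Loops and Corridors

A *loop* is the tour $1,2,\dots,N,1,2,\dots$

**Corollary 1.** *On a loop,*
$$\ell(q_M)=\frac1{M^2}+4\Big(1-\frac1M\Big)\sin^2\frac\pi{2N}.\tag{7}$$
*Let $N\ge5$, and let $a$ be below a threshold that depends only on $N$ and $d$. Then $\lambda_M<\lambda_1/2$ for every $M\ge2$, and almost surely*
$$|\bar\beta_1(k)|\,/\,|\bar\beta_M(k^2)|\to0.$$

**Proof.** In each coordinate, $L_q$ is the tridiagonal Toeplitz matrix of size $N-1$ with entries $-1,\ 1+q,\ -q$. Its eigenvalues are $1+q-2\sqrt q\cos(j\pi/N)$ for $1\le j<N$, which gives (7).

The smallest eigenvalue is convex in $\sqrt q$. For $\sqrt q\in[1/2,1]$ and $N\ge5$, it is therefore at most $\max\{5/4-\cos(\pi/5),\,2-2\cos(\pi/5)\}<0.45$. Since $\ell(0)=1$, the remaining claims follow from the Theorem. *qed.*

**Corollary 2.** *On every tour, $\limsup_{a\to0}\sup_M\lambda_M/\lambda_1\le2$. If the tour passes between each pair of landmarks equally often in both directions, as in a corridor driven back and forth, then $\lambda_M/\lambda_1\to1+q_M$ as $a\to0$.*

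**Proof.** For $n,n'\ge2$, let $B_{nn'}$ be the number of steps from $n'$ to $n$ per lap, divided by $\sqrt{\tau_n\tau_{n'}}$. In each coordinate, $L_q$ is similar to $(1+q)I-B-qB^\top$. By the Perron–Frobenius theorem,
$$\ell(q)=1+q-\operatorname{spr}(B+qB^\top),$$
where spr is the spectral radius. Levinger's inequality [2, 7, 13] states that $\operatorname{spr}((1-t)B+tB^\top)\ge\operatorname{spr}(B)$ for nonnegative $B$ and $t\in[0,1]$. Hence $\ell(q)\le(1+q)\ell(0)$, with equality if $B=B^\top$. Now apply part (i). *qed.*

| | $M=1$ | $M=2$ | $M=10$ | $M=100$ |
|---|---|---|---|---|
| Corridor | 1 | 1.25 | 1.81 | 1.98 |
| Loop, $N=20$ | 1 | 0.262 | 0.032 | 0.024 |

Table 1: The limit of $\lambda_M/\lambda_1$ as $a\to0$, computed from the two corollaries.

## 6 Discussion

In the setting studied here, FastSLAM 2.0 owes its long-run speed on a loop to a bias. A single particle cannot use later measurements to revise a pose, and this makes errors travel toward the anchor. Extra particles reduce the bias, and the transport weakens with it.

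This does not conflict with the experiments in [18]. During the first laps, particles carry substantially different maps, and selecting among them helps. The Theorem describes what happens after that diversity is gone. Its exponents are small, so the time at which one particle overtakes many may be extremely long. We give no bound on that time.

Two restrictions deserve emphasis. The threshold on $a$ is independent of $M$ but depends on the tour, so the limit $a\to0$ is taken before $N$ grows. Also, for $M\ge2$ we have not proved that the first alternative in (ii) has probability zero. Corollary 1 holds regardless, since a filter that fails to converge also loses the comparison.

## Appendix A: Derivation of the Mean Drift

Throughout the appendices, $a\le1/4$. Constants may depend on $d$ and the tour. In Lemmas 1–5 they do not depend on $a$.

The *frozen filter* is the algorithm of Section 3 with $\Sigma_t=0$, in which all particles share a map error $\beta$ that is never updated. Define the periodic linear functions

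$$b_t(\beta)=\sum_{j\ge0}a^j(\beta_{n_{t-j}}-\beta_{n_{t-j-1}}),\qquad \bar\alpha_t(\beta)=\beta_{n_t}-ab_t(\beta).$$

After step $t$, the centered pose errors are $y^m=\alpha^m-\bar\alpha_t(\beta)$. In these variables, (4) reads

$$X^m_t+ab_t=a(y^m-\delta_t+\varepsilon_t)+c\xi_t^m,\qquad y^m\leftarrow a(y^m-\delta_t)-(1-a)\varepsilon_t+c\xi^m_t.\tag{8}$$

Write $\|y\|=\max_m|y^m|$.

**Lemma 1.** *There is an odd function $\Gamma$ with $|\Gamma|\le C$ for which the following holds. Put*
$$H(\beta)=-a\operatorname{Av}(b_t(\beta))+c\,\Gamma(\beta).\tag{9}$$
*In lap $j+1$ of a frozen filter started from $y$,*
$$|E\operatorname{Av}(X^*_t)-H(\beta)|\le Cc\rho^j(1+\|y\|).$$
*The constants $C$ and $\rho<1$ may depend on $M$, but not on $\beta$. For $M=1$, $\Gamma=0$.*

**Proof of Lemma 1.** We use Harris' theorem in the form of [8]. Suppose a Markov kernel $\Pi$ satisfies $\Pi V\le V/2+C_0$ for some $V\ge0$. Suppose also that on $\{V\le5C_0\}$ it dominates a fixed measure of mass $p>0$. Then it has a unique invariant law $\pi$, and $|\Pi^jf-\pi f|\le C\rho^j(1+V)$ whenever $|f|\le1+V$. The constants depend only on $C_0$ and $p$.

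Take the one-lap kernel and $V=\|y\|$. The drift condition follows from (8), whatever the resampling does. From a bounded starting state, the first step collapses onto a bounded point with probability bounded below. The weights of the second step are then equal, and its outcome depends on that point $y^1$ only through $y^1-\delta_t$. The law of this variable dominates a fixed multiple of the uniform law on the unit ball. As $T\ge2$, the minorization follows.

Let $f(y)$ be the expectation of $c^{-1}\operatorname{Av}(X_t^*+ab_t)$ in the first lap. By (8), $|f|\le C(1+\|y\|)$. The Markov property now gives the claim with $\Gamma=\pi f$. Reflecting all noises shows that $\Gamma$ is odd. For $M=1$ the stationary $y$ has mean zero, so $\Gamma=0$. *qed.*

To compute $H$, we separate the data from the spread of the particles. Extend the noises to negative times, and define $\nu_t$ and $e^m_t$ by

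$$\nu_t=b_t(\beta)+\sum_{j\ge0}a^j(\delta_{t-j}-\varepsilon_{t-j}+\varepsilon_{t-j-1}),\qquad \alpha_t^m=\beta_{n_t}-\varepsilon_t-a\nu_t+ce_t^m.\tag{10}$$

Substitution gives $\iota^m=\nu_t-ce^m_{t-1}$ and $X^*_t=-a\nu_t+ce_t^*$. Given $\nu_t=\nu$, the cloud $e=(e^1,\dots,e^M)$ moves to $e'$ by

$$\tilde e^i=ae^i+\xi^i,\qquad e'^m=\tilde e^{I_m},\qquad \Pr(I_m=i)=W_i\propto\exp\{c\nu\cdot e^i-c^2|e^i|^2/2\},\tag{11}$$

where the $\xi^i$ and $I_m$ are all independent.

Consider $C^1$ functions $f(e)$ that are symmetric in $e^2,\dots,e^M$. Let $f_i$ be $f$ with arguments $1$ and $i$ exchanged, and call $f$ *centered* if $\sum_if_i=0$. Define

$$\mathcal Kf(e)=Ef(e'),\qquad \mathcal Tf(e)=MW_1\,E[f(e')\mid I_1=1].$$

The second operator is the expected sum of $f_m(e')$ over the children $m$ of particle 1.

Put $v(x)=\exp(|x|^2/100)$, $v_i=v(e^i)$ and $V=M^{-1}\sum_iv_i$. Let $p_1=1$, and $p_l=1/M$ for $l\ge2$. Let $[f]_h$ be the least constant such that

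$$|\nabla_lf|\le[f]_h\,p_l\,(v_1v_lV)^h\quad\text{for all }e\text{ and }l.$$

Note that $[f]_1\le[f]_{1/8}$. **For the rest of Appendix A, all constants and thresholds are independent of $M$.**

**Lemma 2.** *For small $a$, the following hold with $\kappa(\nu)=Cc(1+|\nu|)\exp(3c|\nu|^2)$.*

*(a) $[\mathcal Kf]_{1/8}\le\kappa[f]_1$.*

*(b) The function $\mathcal T1-1$ is centered, and $[\mathcal T1-1]_{1/8}\le\kappa$.*

*(c) If $f$ is centered, then $|f|\le C[f]_{1/8}(v_1V)^{1/2}$, the function $\mathcal Tf$ is centered, and $[\mathcal Tf]_{1/8}\le\kappa[f]_{1/8}$.*

**Proof of Lemma 2.** Jensen's inequality, applied to the normalizer in (11), gives

$$MW_i\le\exp\Big\{c|\nu|^2+c|e^i|^2+\frac cM\sum_j|e^j|^2\Big\}\le\exp(c|\nu|^2)(v_iV)^{100c}.\tag{12}$$

Moreover,
$$\nabla_lW_i=W_i(1_{i=l}-W_l)(c\nu-c^2e^l).\tag{13}$$
Since $\mathcal T1=MW_1$, these two formulas prove (b).

Let $E_*$ be expectation in (11), either unconditioned or conditioned on $I_1=1$. Let $e'[m,l]$ be $e'$ with its $m$-th entry replaced by $\tilde e^l$. Differentiating with (13) gives

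$$\nabla_lE_*f(e')=a\sum_mE_*\big[1_{I_m=l}\nabla_mf(e')\big]+W_l(c\nu-c^2e^l)\sum_{m\text{ free}}E_*\big[f(e'[m,l])-f(e')\big],\tag{14}$$

where $m$ is free if $I_m$ is not conditioned.

Put $Z=v(e'^1)+v(e'^m)+v(\tilde e^l)+V(e')$. By convexity of $v$, both $|\nabla_mf(e')|$ and $|f(e'[m,l])-f(e')|$ are at most $C[f]_1p_mZ^4$. A Gaussian integral gives $Ev(\tilde e^i)^4\le Cv_i^{8a^2}$. Together with (12) and Jensen's inequality, this yields

$$E_*Z^4\le C\exp(c|\nu|^2)(v_1v_lV)^{Cc},\tag{15}$$

also after further conditioning on $I_m=l$. These bounds justify the differentiation in (14).

Now use $\sum_mp_m\le2$, $\sum_mp_m\Pr_*(I_m=l)\le1_{l=1}+2W_l$, $a\le c$, and $|e^l|\le Cv_l^{1/32}$. For small $c$ we obtain

$$|\nabla_lE_*f(e')|\le Cc(1+|\nu|)\exp(2c|\nu|^2)\,[f]_1\,p_l(v_1v_lV)^{1/16}.\tag{16}$$

This proves (a).

If $f$ is centered, then $f=M^{-1}\sum_i(f-f_i)$. On the segment that exchanges $e^1$ and $e^i$, the function $V$ never exceeds its value at the endpoints, and the two moving entries have $v\le v_1v_i$. Hence
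$$|f-f_i|\le C[f]_{1/8}(v_1v_i)^{3/8}V^{1/8}.$$
Averaging over $i$ gives the bound on $|f|$. Next, $\sum_i(\mathcal Tf)_i=MEf(e')=0$, because $e'$ is exchangeable. Finally, the bound on $|f|$ and (15) give
$$|E[f(e')\mid I_1=1]|\le C[f]_{1/8}\exp(c|\nu|^2)(v_1V)^{Cc}.$$
The product rule with (12), (13) and (16) completes (c). *qed.*

**Lemma 3.** *Let $r\ge1$, and let $a$ be below a threshold depending on $r$. On $|\beta|<3r$, the function $\Gamma$ is infinitely differentiable, and for all $M$,*
$$\|D\Gamma\|\le C_rc,\qquad \|DH+aL_{q_M}\|\le C_ra^{3/2}.$$

**Proof of Lemma 3.** By Lemma 1, $\Gamma=\operatorname{Av}(G_t)$, where $G_t$ is the limit of $Ee^*_t$ for a cloud started at $e=0$ in the remote past. Shift time so that $t=0$, and condition on the sequence $\nu$. Write $\mathcal K_t,\mathcal T_t,\kappa_t$ for the objects belonging to $\nu_t$.

The expected number of descendants at time $j$ of particle 1 at time 0 is $\mathcal T_1\cdots\mathcal T_j1$. Hence the time-0 ancestor of a uniformly chosen time-$j$ particle has mean position $E[e_0^1\,\mathcal T_1\cdots\mathcal T_j1(e_0)]$. As $j\to\infty$, this tends to the mean of $e^*_0$, by dominated convergence. We telescope in $j$, using

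$$F_0=e^1,\qquad F_j=e^1\,\mathcal T_1\cdots\mathcal T_{j-1}(\mathcal T_j1-1).$$

Lemma 2(b,c) gives $[F_j]_1\le C\kappa_1\cdots\kappa_j$, coordinate by coordinate.

Next we telescope in the starting time. One step from $e=0$ produces a law $\Lambda$ that does not depend on $\nu$: draw $M$ standard Gaussians and resample them uniformly. Set

$$f_{ij}=\mathcal K_{1-i}\cdots\mathcal K_0F_j,\qquad \Phi_{ij}=\Lambda f_{ij}-f_{ij}(0),$$

with $f_{0j}=F_j$. Then $f_{0j}(0)=0$, and $f_{ij}(0)=\Lambda f_{i-1,j}$ for $i\ge1$. Integrating the gradient along the ray from $0$ shows that $|\Lambda f-f(0)|\le C[f]_1$. By Lemma 2(a),

$$|\Phi_{ij}|\le C\kappa_{1-i}\cdots\kappa_j.$$

The function $\Phi_{ij}$ depends only on the $n=i+j$ variables $\nu_{1-i},\dots,\nu_j$. These are Gaussian, with means $b_t(\beta)$. In each coordinate their spectral density on the unit circle $|w|=1$ is $(1-a+a|1-w|^2)/|1-aw|^2$, which lies in $[1/4,4]$. The eigenvalues of their covariance lie in the same interval. Thus $\|\Phi_{ij}\|_2\le(C_rc)^n$ for $n\ge1$, and for small $c$ we may sum:

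$$G_0=\sum_{i,j\ge0}E\Phi_{ij}.\tag{17}$$

The parameter $\beta$ enters only through the Gaussian mean. Differentiating the density and applying Cauchy–Schwarz gives, for any square integrable function $\Phi$ of $n$ consecutive variables,

$$\|D^s_\beta E\Phi\|\le C_sn^{s/2}\|\Phi\|_2.\tag{18}$$

So (17) is infinitely differentiable, and the terms with $n\ge2$ contribute $O(c^2)$ to $DG_0$.

The remaining terms are $\Phi_{00}=0$, $\Phi_{01}=\phi(\nu_1)$ and $\Phi_{10}=a\phi(\nu_0)$, where $\phi(\nu)=\Lambda(\sum_mW_me^m)$. To expand $\phi$, multiply the log-weights in (11) by $s\in[0,1]$ and apply Taylor's formula at $s=0$.

- The constant term has mean zero.
- The first derivative is the empirical covariance of $e^m$ with $c\nu\cdot e^m-c^2|e^m|^2/2$. Under $\Lambda$, the empirical covariance matrix of the cloud has mean $(1-1/M)^2I$, with one factor from sampling and one from resampling.
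- The second derivative is a third cumulant. It is bounded by $Cc^2(1+|\nu|)^2\sum_mW_m^{(s)}(1+|e^m|)^6$, and the interpolated weights $W^{(s)}$ also satisfy (12).

Hence $\phi(\nu_t)=cq_M\nu_t+O(c^2)$ in $L^2$. Applying (18) to the remainder gives

$$DG_t=cq_MDb_{t+1}+O(c^2).$$

Insert this into (9), and use $c^2=a+O(a^2)$ and $b_t(\beta)=\beta_{n_t}-\beta_{n_{t-1}}+O(a|\beta|)$. Comparison with (2) proves the lemma. *qed.*

## Appendix B: Convergence

We return to the actual algorithm. Constants may now depend on $M$, but the thresholds on $a$ still do not. Let $\mathcal F_k$ be the history of the first $k$ laps, and put $\omega=1/100$. We write $Z=\mathcal O(h)$ if $\|Z\|_p\le C_ph$ for every finite $p$.

**Lemma 4.** *For small $a$, from the end of the first lap onward, the following hold in lap $k$, uniformly over particles:*
$$\beta^m=\mathcal O(k^\omega),\quad \alpha^m-\bar\alpha_t(\beta^m)=\mathcal O(1),\quad X^m_t+ab_t(\beta^m)=\mathcal O(c),\quad \beta^m-\beta^l=\mathcal O(k^{\omega-1}).$$

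**Proof of Lemma 4.** All errors in the first lap are $\mathcal O(1)$. Let $\hat\beta_t$ be the largest landmark error of any particle up to time $t$. By (4), a new pose error is $a_t\alpha^m+(1-a_t)\beta^m_{n_t}$ plus noise, with $a_t\le2a\le1/2$. Hence $|\alpha^m|\le\hat\beta_t+\mathcal O(1)$ and $|X_t^m|\le4a\hat\beta_{t-1}+\mathcal O(c)$.

The gains in (5) are at most $C_1/t$, with $C_1$ depending only on the tour. Therefore
$$\|\hat\beta_t\|_p\le(1+4C_1a/t)\|\hat\beta_{t-1}\|_p+C_p/t.$$
This proves the first bound when $4C_1a\le\omega/2$.

One step thus changes a map by $\mathcal O(k^{\omega-1})$. Also $a_t-a=O(a/k)$ and $c_t-c=O(c/k)$. Consequently $\alpha^m-\bar\alpha_t(\beta^m)$ obeys the recursion in (8) up to $\mathcal O(k^{\omega-1})$, and the formula for the residual there holds up to $\mathcal O(ck^{\omega-1})$. This gives the second and third bounds.

For the fourth, all particles agree at the most recent collapse, and the time since that collapse has geometric tails. *qed.*

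Define $U_k$ by

$$x_{k+1}=x_k+\frac{H(x_k)+U_k}{k}.\tag{19}$$

By (5) and Lemma 4, with the average taken over lap $k+1$,

$$U_k=\operatorname{Av}(X_t^*)-H(x_k)+\mathcal O(ck^{\omega-1})=\mathcal O(c).\tag{20}$$

**Lemma 5.** *Let $r\ge1$, and let $a$ satisfy Lemmas 3 and 4. Let $g$ be a bounded Lipschitz matrix-valued function, supported in $|\beta|\le2r$ unless $M=1$. Let $\sigma\in\mathbb C$ with $0\le\operatorname{Re}\sigma\le1/4$. Then $\sum_kk^{\sigma-1}g(x_k)U_k$ converges almost surely, and*

$$\Big\|\sup_{K'\ge K}\Big|\sum_{k\ge K'}k^{\sigma-1}g(x_k)U_k\Big|\Big\|_2\le CcK^{\operatorname{Re}\sigma-1/2}.\tag{21}$$

*For all sufficiently large $K$, (21) also holds in each of two modified experiments:*

*(a) All Gaussian noises of the first $K$ laps are conditioned to be smaller than a given threshold.*

*(b) For a fixed map vector $\eta$, the noise $\varepsilon_t$ has mean $\eta_{n_t}/\sqrt K$ in laps $K+1,\dots,2K$. For $K\le k<2K$, the variable $U_k$ is replaced by*
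$$U^\eta_k=U_k+H(x_k)-H(x_k-\eta/\sqrt K).$$

*The constant $C$ depends on neither the threshold nor $\eta$.*

**Proof of Lemma 5.** Put $Y_k=g(x_k)U_k$. This variable is determined by the first collapse after lap $k+1$. So, for some $\rho<1$,

$$\|Y_k-E[Y_k\mid\mathcal F_{k+j}]\|_2\le Cc\rho^j,\qquad j\ge0.\tag{22}$$

Let $J_k=\lceil C_2\log k\rceil$, with $C_2$ large. The boundedly many $k$ with $k\le2J_k+1$ are covered by (20). For the others, we claim that

$$\|E[Y_k\mid\mathcal F_{k-j}]\|_2\le Cc(\rho^j+k^{-2/3}),\qquad 0\le j\le J_k.\tag{23}$$

At the end of lap $k-j$, start a frozen filter from the current pose errors, with $\beta$ equal to the current map error of particle 1. Give both filters the same Gaussian noises. Couple their resampling indices maximally through lap $k+1+J_k$.

While the indices agree, Lemma 4 and (4) show that

- maps and poses differ by $\mathcal O(k^{2\omega-1})$;
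- residuals differ by $\mathcal O(ck^{2\omega-1})$;
- log-weights differ by $\mathcal O(k^{3\omega-1})$.

The chance of a first disagreement at a given step is at most a constant times the largest difference of log-weights. The probability of no collapse in the last $J_k$ laps is at most $1/k$. So, outside an event whose probability given $\mathcal F_{k-j}$ is $\mathcal O(k^{4\omega-1})$, the two trunks follow the same indices through lap $k+1$.

Let $Y^\circ$ be $g(\beta)(\operatorname{Av}(X^*_t)-H(\beta))$, computed for the frozen filter in that lap. The function $g\Gamma$ is Lipschitz by Lemmas 1 and 3. Therefore $Y_k-Y^\circ=\mathcal O(ck^{2\omega-1})$ outside the exceptional event. On that event, use the conditional Hölder inequality and the fact that both variables are $\mathcal O(c)$. We obtain
$$\|E[Y_k-Y^\circ\mid\mathcal F_{k-j}]\|_2\le Cck^{-2/3}.$$
Lemmas 1 and 4 bound $\|E[Y^\circ\mid\mathcal F_{k-j}]\|_2$ by $Cc\rho^j$. This proves (23).

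Following the mixingale method [9, 14], write

$$Y_k=E[Y_k\mid\mathcal F_{k-J_k}]+\sum_{i>-J_k}\Delta_{k,i},\qquad \Delta_{k,i}=E[Y_k\mid\mathcal F_{k+i}]-E[Y_k\mid\mathcal F_{k+i-1}].$$

The first term has norm at most $Cck^{-2/3}$, so it contributes at most $CcK^{\operatorname{Re}\sigma-2/3}$ to (21). By (22), (23) and $J_k=O(\log k)$, there is $\rho_1<1$ with $\|\Delta_{k,i}\|_2\le Cc\rho_1^{|i|}$ for $i>-J_k$. For fixed $i$, these are martingale differences in $k$. Doob's inequality bounds their contribution by $Cc\rho_1^{|i|}K^{\operatorname{Re}\sigma-1/2}$. Summing over $i$ proves convergence and (21).

In the modified experiments, the collapse bound and Lemma 4 are unchanged once $|\eta|<\sqrt K$. The proof of (23) applies whenever its window of laps lies after lap $K$ and does not straddle lap $2K$. Within the shifted laps, (4) involves $\beta_{n_t}$ and $\varepsilon_t$ only through their difference. The frozen filter there is thus the usual one with map error $\beta-\eta/\sqrt K$, which accounts for $U_k^\eta$. The excluded $O(\log K)$ indices contribute $O(cK^{\operatorname{Re}\sigma-1}\log K)$. *qed.*

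**Proof of Theorem.** Since $H$ is odd, $H(0)=0$. Put $A=-DH(0)$, and let $\lambda=\lambda_M(a)$ be the smallest real part of an eigenvalue of $A$. This quantity is uniformly continuous on bounded sets of matrices, so Lemma 3 proves (i). It also gives $0<\lambda<1/4$ for small $a$, uniformly in $M$. We take $a_0$ small enough for the arguments below with $r=1$.

By Lemma 4, (20) and the Borel–Cantelli lemma, almost surely

$$\bar\beta_M(k)-x_k=O(k^{2\omega-1}),\qquad U_k=O(k^\omega).\tag{24}$$

It therefore suffices to study $x_k$.

*Step 1: convergence.* Fix $r\ge1$. By (3) and Lemma 3, for small $a$ the function $H$ is $Ca$-Lipschitz on $|\beta|\le2r$. It also satisfies there
$$|\beta+H(\beta)/k|\le\Big(1-\frac{\gamma a}{4k}\Big)|\beta|.$$

Let $\chi$ be a Lipschitz cutoff that equals one on $|\beta|\le r$ and vanishes outside $|\beta|\le2r$. Put
$$\zeta_k=\sum_{j\ge k}\chi(x_j)U_j/j,\qquad \tilde x_k=x_k+\zeta_k.$$
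By Lemma 5, $\zeta_k\to0$ almost surely. While $|x_k|\le r$ and $|\zeta_k|\le r$, we have $\tilde x_{k+1}=\tilde x_k+H(x_k)/k$, and hence

$$|\tilde x_{k+1}|\le\Big(1-\frac{\gamma a}{4k}\Big)|\tilde x_k|+\frac{Ca}k|\zeta_k|.\tag{25}$$

By induction, there is a constant $c_0>0$ with the following property. If $|x_K|\le r/2$ and $\sup_{k\ge K}|\zeta_k|\le c_0$, then $|x_k|\le r$ for all $k\ge K$, and $x_k\to0$. Thus almost surely either $\liminf|x_k|\ge r/2$ or the event $\mathcal C=\{x_k\to0\}$ occurs. We draw three consequences.

- In experiment (a), take $K$ large and the threshold so small that $|x_K|\le r/2$ surely. Then (21) shows that $\Pr(\mathcal C)>0$.
- For $M=1$, $H$ is linear and we may take $\chi=1$. Then (25) holds everywhere, so $\Pr(\mathcal C)=1$.
- For fixed $M$, taking $K=1$ gives $1-\Pr(\mathcal C)\le C_M/r^2+C_{M,r}c^2$. Letting $a\to0$ and then $r\to\infty$ shows that $\Pr(\mathcal C)\to1$.

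It remains to prove (6) almost surely on $\mathcal C$. From now on $a$ and $M$ are fixed, and $r=1$.

*Step 2: the upper bound.* Let $0<\lambda'<\lambda''<\lambda$. Choose an inner product in which $\langle\beta,A\beta\rangle>\lambda''|\beta|^2$ for $\beta\ne0$. On $\mathcal C$, for large $k$, (25) holds in the new norm with the factor $1-\lambda''/k$. Lemma 5 with $\sigma=\lambda'$ and summation by parts give $\zeta_k=o(k^{-\lambda'})$. Hence

$$x_k=O(k^{-\lambda'})\quad\text{on }\mathcal C,\text{ for every }\lambda'<\lambda.\tag{26}$$

*Step 3: the slowest mode.* Let $\sigma$ be an eigenvalue of $A$ with real part $\lambda$, and let $\varphi$ be a corresponding left eigenvector. Fix an integer $p>2/\lambda$. As in Poincaré's normal form, there is a polynomial $\psi(\beta)=\varphi\beta+O(|\beta|^2)$ with

$$D\psi(\beta)H(\beta)=-\sigma\psi(\beta)+O(|\beta|^p).$$

Indeed, its homogeneous part of degree $j\ge2$ is found by inverting the map $f\mapsto\sigma f-Df(\beta)A\beta$. Each eigenvalue of this map is $\sigma$ minus a sum of $j$ eigenvalues of $A$, and so has real part at most $-\lambda$.

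On $\mathcal C$, Taylor's formula with (19), (24) and (26) gives

$$(k+1)^\sigma\psi(x_{k+1})-k^\sigma\psi(x_k)=k^{\sigma-1}D\psi(x_k)U_k+O(k^{\lambda+2\omega-2}).\tag{27}$$

By Lemma 5 with $g=\chi D\psi$, the sequence $k^\sigma\psi(x_k)$ converges on $\mathcal C$ to a limit $\Xi$. If $\Xi\ne0$, then $\liminf k^\lambda|x_k|>0$. Together with (26), this proves (6).

*Step 4: the limit is not zero.* Let $\mathcal E=\mathcal C\cap\{\Xi=0\}$, and put

$$S_K=K^{1/2-\sigma}\sum_{k\ge K}k^{\sigma-1}g(x_k)U_k,\qquad Z_K=-\sqrt K\,\psi(\bar\beta_M(K)).$$

The variable $Z_K$ is $\mathcal F_K$-measurable. Summing (27) and using (24) shows that $S_K-Z_K\to0$ on $\mathcal E$. On this event, then, a sum of future noise is predicted by the past. We rule this out by shifting the future noise.

Fix $\eta$. Let $\Pr'$ be the law of experiment (b), and let $S_K^\eta$ be $S_K$ with the replacement made there. The laws $\Pr$ and $\Pr'$ agree on $\mathcal F_K$. Their likelihood ratio has second moment $\exp(|\eta|^2/a)$ for every $K$. So events whose $\Pr$-probability tends to zero also have $\Pr'$-probability tending to zero.

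On $\mathcal C$ we have $g(x_k)\to\varphi$ and, uniformly for $K\le k<2K$,
$$\sqrt K\big(H(x_k-\eta/\sqrt K)-H(x_k)\big)\to A\eta.$$
It follows that
$$S_K-S^\eta_K\to w:=(2^\sigma-1)\varphi\eta\quad\text{on }\mathcal C.$$
Since $|2^\sigma|>1$, we can make $|w|$ as large as we like by the choice of $\eta$.

Choose $\mathcal E_K\in\mathcal F_K$ with $\Pr(\mathcal E_K\triangle\mathcal E)\to0$. On $\mathcal E_K$, outside an event of vanishing probability under both laws,
$$|S_K-Z_K|\le|w|/6,\qquad |S^\eta_K-(Z_K-w)|\le|w|/6.$$
At least one of $|Z_K|$ and $|Z_K-w|$ is at least $|w|/2$, and both are $\mathcal F_K$-measurable. Therefore

$$\begin{aligned}\Pr(\mathcal E_K)&\le\Pr(\mathcal E_K,\ |Z_K|\ge|w|/2)+{\Pr}'(\mathcal E_K,\ |Z_K-w|\ge|w|/2)\\&\le\Pr(|S_K|\ge|w|/3)+{\Pr}'(|S_K^\eta|\ge|w|/3)+o(1)\\&\le C/|w|^2+o(1).\end{aligned}$$

The last line uses Lemma 5, whose constant does not depend on $\eta$. Letting $K\to\infty$ and then $|w|\to\infty$ gives $\Pr(\mathcal E)=0$. This completes the proof of (ii) and (iii). *qed.*
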